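# THE TUCKER LOW-RANK CLASSIFICATION MODEL WITH ONE OBSERVATION PER CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discriminant analysis normally learns the covariance from replicated observations. The Tucker low-rank classification (TLC) model combines low-rank mean differences with a separable covariance, and we ask whether this combination makes replication unnecessary. For $M$-way predictors of dimensions $p_m$ and Tucker ranks $r_m$, we find a sharp transition at $\sum_m r_m/p_m=M-1$. Above it, the likelihood based on one observation per class is unbounded for every data set. Given an explicit number of classes, the maximum likelihood estimator almost surely exists and is unique below the transition, while on the boundary the likelihood is bounded but has no maximizer. This number of classes has the optimal worst-case order, and for matrices we obtain the exact threshold for boundedness. As the number of classes grows, the estimated factor spaces are consistent, but the discriminant coefficients are inflated. The inflation factor is determined by the extinction probability of a branching process and can be removed. Finally, we characterize the ranks for which any method can learn the discriminant metric without replication.

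*Key words and phrases:* Discriminant analysis; Incidental parameters; Maximum likelihood threshold; Separable covariance; Tucker tensor decomposition.

## 1. Introduction

Many classification problems with matrix or tensor predictors offer very few observations per class. In face recognition, for example, a gallery may hold a single image of each person (Tan et al., 2006). Discriminant analysis seems inapplicable to such data. The pooled within-class covariance is zero, and any difference between two observations could be signal or noise.

The Tucker low-rank classification (TLC) model of Li, Mai and Zhang (2024) suggests a way forward. It makes two reductions: the mean differences share a low-rank Tucker decomposition, and the covariance is separable. Neither reduction alone identifies the covariance without replicates. Together they may do so, because variation outside the Tucker subspace is pure noise, and separability links it to the noise inside. Li et al. (2024) estimate the covariance from within-class residuals. They also derive likelihood equations, which make sense without replicates, but they do not study whether a maximizer exists.

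We ask when the TLC model can be fitted with one observation per class. For maximum likelihood, the answer depends on
$$\tau=\sum_{m=1}^M\Big(1-\frac{r_m}{p_m}\Big).$$
With enough classes, the maximum likelihood estimator (MLE) exists if and only if $\tau>1$, and it is then almost surely unique. Two classes are enough for large cubical tensors with at least four modes. We also find the limit of the MLE as the number of classes grows, and the exact range of ranks in which consistent estimation is possible by any method.

Three lines of work are close to ours. The first concerns existence of the Kronecker covariance MLE (Soloveychik and Trushin, 2016; Drton et al., 2021; Améndola et al., 2021). Exact thresholds are due to Derksen and Makam (2021) for matrices and Derksen et al. (2022) for tensors, and error bounds to Franks et al. (2026) and He and Cheng (2026). These results treat a known mean, or an unrestricted mean after centering. In that setting the objective is geodesically convex, and almost sure boundedness implies almost sure existence. A Tucker mean destroys the convexity, and we show that the implication fails as well.

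The second line concerns incidental parameters (Neyman and Scott, 1948). Anderson and Rubin (1956) observed that the likelihood of a vector factor model with nonrandom factors and unknown diagonal noise has no maximum. The unreplicated TLC model is a tensor factor model with nonrandom factors, and it escapes this degeneracy when $\tau>1$.

The third line concerns other low-rank tensor models. Zhen and Zwiernik (2025) prove that the MLE exists from a single tensor when the core is random and the noise is isotropic. Chen et al. (2024) study discriminant analysis with a CP structure and replicated classes. Here the cores are arbitrary, every covariance factor is unknown, and no class needs to be replicated.

## 2. Notation and Preliminaries

Throughout, $M\ge2$, $p_m\ge2$ and $1\le r_m\le p_m$. Put $P=\prod_m p_m$ and $\rho_m=r_m/p_m$. Mode $m$ is *reduced* if $r_m<p_m$, and $s$ is the number of reduced modes. Define
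$$\Lambda=\max_{l\ne m}\frac{p_l^2p_m}{P}.$$
If $p_1\ge\cdots\ge p_M$, then $\Lambda=p_1/(p_3\cdots p_M)$, where an empty product is one.

We identify a tensor with its vectorization. A *product subspace of size* $\mathbf v=(v_1,\dots,v_M)$ is a subspace $\mathcal U=\bigotimes_m\mathcal U_m$ with $\mathcal U_m\subset\mathbb R^{p_m}$ and $\dim\mathcal U_m=v_m\ge1$. Its orthogonal projector is $\Pi_{\mathcal U}$. We set
$$\kappa(\mathbf v)=\frac{\sum_m v_m(p_m-v_m)}{\prod_m v_m},$$
which is nonincreasing in each $v_m$.

We write $\|x\|_\Omega^2=x^{\mathrm T}\Omega x$, summed over members when $x$ is a tuple. Let $\mathbb S$ be the set of matrices $\Omega=\bigotimes_m\Omega_m$ with $\Omega_m\succ0$ and $\det\Omega_m=1$.

## 3. The Model

### 3.1 The TLC Model without Replication

We condition on the class labels. There are $K\ge2$ classes of sizes $n_k\ge1$, and $n=\sum_kn_k$. The observations are independent, with
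$$X_{ki}\sim\mathrm N(\mu_k,\Sigma),\qquad \Sigma=\bigotimes_m\Sigma_m,\qquad \mu_k-\bar\mu=[\![\mathcal G_k;A_1,\dots,A_M]\!].\tag{3.1}$$
Here $\Sigma_m\succ0$, the matrix $A_m\in\mathbb R^{p_m\times r_m}$ has orthonormal columns, and $\bar\mu=n^{-1}\sum_kn_k\mu_k$ is unrestricted. The ranks are known.

Put $A=\bigotimes_mA_m$ and $\mathcal A=\mathrm{span}(A)$. The constraint on the means says exactly that all differences $\mu_k-\mu_{k'}$ lie in $\mathcal A$, an unknown product subspace of size $\mathbf r$. Our main interest is the case $n=K$.

### 3.2 The Bayes Rule and the Discriminant Metric

Define the *discriminant metric*
$$H=\Sigma^{-1}A(A^{\mathrm T}\Sigma^{-1}A)^{-1}A^{\mathrm T}\Sigma^{-1}.\tag{3.2}$$
Since $\Sigma^{-1}-H$ annihilates $\mathcal A$, the Bayes rule with priors $\pi_k$ assigns $X$ to
$$\arg\max_k\big\{\log\pi_k-\tfrac12\|X-\mu_k\|_H^2\big\}.\tag{3.3}$$
The discriminant coefficients are $B_k=H(\mu_k-\mu_1)$.

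One observation cannot estimate its own class mean consistently, but all classes carry information about $H$. Our benchmark is therefore the *oracle rule*, which uses the true $H$ and the class averages $\bar X_k$ in (3.3).

## 4. Estimation Procedure

### 4.1 The Maximum Likelihood Estimator

Let $d=K-1$. An orthogonal transformation of the sample produces a multiple of the grand average, between-class contrasts $Y_1,\dots,Y_d$, and within-class contrasts $Y_{d+1},\dots,Y_{n-1}$. The grand average is fitted exactly. The mean of $Y=(Y_1,\dots,Y_{n-1})$ ranges over
$$\mathcal L=\{(L_1,\dots,L_d,0,\dots,0):\ L_1,\dots,L_d\text{ lie in a common product subspace of size }\mathbf r\}.$$
Write $\Sigma=\sigma^2\Omega^{-1}$ with $\Omega\in\mathbb S$. Up to a constant, the profile log-likelihood of $\Omega$ is $-(nP/2)\log F(\Omega)$, where
$$F(\Omega)=\min_{L\in\mathcal L}\|Y-L\|_\Omega^2.\tag{4.1}$$
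The minimum is attained and $F$ is continuous, because the product subspaces of size $\mathbf r$ form a compact set.

The likelihood is thus bounded if and only if $\inf F>0$. In that case the MLEs correspond to the minimizing pairs $(\Omega,L)$, with $\tilde\Sigma=F(\Omega)\Omega^{-1}/(nP)$. Tildes denote MLEs, and uniqueness refers to $(\tilde\mu_1,\dots,\tilde\mu_K,\tilde\Sigma)$.

### 4.2 The Corrected Estimator

Let $0<\gamma\le1$, with $\gamma<1$ or $\tau>1$, and consider
$$q=\gamma\prod_{m=1}^M\{\rho_m+(1-\rho_m)q\}.\tag{4.2}$$
The right side minus the left is convex, positive at $0$, and negative just below $1$. Hence (4.2) has a unique root $q\in(0,1)$, which is continuous in $\gamma$. Put
$$\beta=\frac1{1-q}\prod_{m=1}^M\Big(1-q+\frac q{\rho_m}\Big)>1.$$
With $q$ and $\beta$ evaluated at $\gamma=K/n$, the corrected estimators are $\hat H=\tilde H/\beta$ and
$$\hat\Sigma=\frac1{1-q}\bigotimes_m\Big\{(1-q)\tilde\Sigma_m+\frac q{\rho_m}\tilde A_m(\tilde A_m^{\mathrm T}\tilde\Sigma_m^{-1}\tilde A_m)^{-1}\tilde A_m^{\mathrm T}\Big\}.\tag{4.3}$$

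### 4.3 A Minimum Distance Estimator

Let $S_B=n^{-1}\sum_{i\le d}Y_iY_i^{\mathrm T}$. When $n=K$, we also consider minimizing
$$\|S_B-\Sigma'-\Gamma'\|_{\mathrm F}+K^{-1/4}\,\mathrm{tr}(\Sigma'^{-1})\tag{4.4}$$
over *admissible triples* $(\Sigma',\mathcal A',\Gamma')$. In such a triple, $\Sigma'\succ0$ is separable, $\mathcal A'$ is a product subspace of size $\mathbf r$, and $\Gamma'\succeq0$ has range in $\mathcal A'$. The sublevel sets of (4.4) are compact, so a minimizer exists.

## 5. Theory

The first two theorems hold at every value of the true parameters. They require no assumption on signal strength or condition numbers.

**Theorem 1.** *Consider model (3.1) with $n=K$.*

*(a) If $\tau<1$, the likelihood is unbounded for every $K$ and every data set.*

*(b) If $\tau=1$ and $K-1>M^{2M-3}\Lambda$, then almost surely the likelihood is bounded and no MLE exists.*

*(c) If $\tau>1$ and $K-1>M^{2M-3}\Lambda$, then almost surely the MLE exists and is unique. This also holds when $n>K$.*

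*(d) If $K-1<\Lambda/2$, there are ranks with $\tau>1$ for which the likelihood is unbounded for every data set.*

The number of classes required in (c) does not increase as $\tau$ approaches one. By (d), its order in the dimensions is optimal among bounds that hold for all ranks with $\tau>1$.

When all $p_m=p$, we have $\Lambda=p^{3-M}$. Thus 29 classes suffice for three-way cubes of any size, and two classes suffice when $M\ge4$ and $p$ is large. With equal ranks, the transition occurs at $r/p=1-1/M$.

For matrices, the number of classes can be found exactly. Here $\kappa(a,b)=(p_1-a)/b+(p_2-b)/a$. Suppose that $\tau\ge1$. For $1\le b\le r_2$ and $1\le a\le r_1$, define the positive integers
$$a_b=p_1-r_1+1-\lceil bp_1/p_2\rceil,\qquad b_a=p_2-r_2+1-\lceil ap_2/p_1\rceil,$$
and let
$$\kappa^*=\max\Big\{\max_{b\le r_2}\kappa(a_b,b),\ \max_{a\le r_1}\kappa(a,b_a)\Big\}.$$

**Theorem 2.** *Let $M=2$, $n=K$ and $\tau\ge1$.*

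*(a) The likelihood is almost surely bounded if and only if $K-1>\kappa^*$.*

*(b) If $p_1$ and $p_2$ are coprime, the same condition is necessary and sufficient for the almost sure existence of a unique MLE.*

*(c) If $p_1=p_2=p$ and $r=\max(r_1,r_2)$, the condition in (a) is $(K-1-r)(p-r)\ge p$. When $2r<p-1$, this is $K\ge r+3$, and a unique MLE exists almost surely for $K\ge r+4$.*

For three-way tensors of moderate rank, the smallest possible sample is already enough.

**Proposition 1.** *Let $M=3$ and $p_1=p_2=p_3=p\ge30$. If at least two of the ranks are at most $p/10$, a unique MLE exists almost surely for all $n\ge K\ge2$.*

Next, let $K\to\infty$ with the dimensions, $\Sigma$ and $\mathcal A$ fixed. We consider the following conditions.

(C1) $\Gamma_K=n^{-1}\sum_kn_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^{\mathrm T}$ converges to a matrix $\Gamma$.

(C2) $\mathcal A$ is the only product subspace of size $\mathbf r$ that contains the range of $\Gamma$.

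Condition (C1) stabilizes the between-class scatter. Condition (C2) says that the Tucker ranks are not overstated in the limit.

**Theorem 3.** *Assume (C1), (C2) and $K/n\to\gamma\in(0,1]$, where $\gamma<1$ or $\tau>1$. With probability tending to one, the MLE exists and is unique. With $D_m=\Sigma_m^{-1}A_m$, the following limits hold in probability:*
$$\Pi_{\tilde{\mathcal A}}\to\Pi_{\mathcal A},\qquad \tilde H\to\beta H,$$
$$\tilde\Sigma^{-1}\to\frac1{1-q}\bigotimes_m\Big\{(1-q)\Sigma_m^{-1}+\frac q{\rho_m}D_m(A_m^{\mathrm T}D_m)^{-1}D_m^{\mathrm T}\Big\}.$$
*Consequently, $\hat\Sigma\to\Sigma$ and $\hat H\to H$ in probability.*

If any mode is reduced, the covariance MLE is inconsistent even up to scale. Nevertheless, its error affects the classifier only through the scalar $\beta$, which cancels under equal priors. After correction, the log-odds between two fixed classes differ from those of the oracle rule by $o_P(1)$. This pairing of an existence transition with an inflation factor resembles the behavior of logistic regression found by Sur and Candès (2019).

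Equation (4.2) gives an interpretation of the transition. Consider a branching process in which each individual has one child with probability $1-\rho_m$, independently for each mode $m$. The mean number of children is $\tau$, and for $\gamma=1$ the root $q$ is the extinction probability. The range $\tau>1$ in Theorem 1 is exactly the supercritical range.

Our last result separates failure of the likelihood from lack of information.

**Theorem 4.** *Let $n=K\to\infty$. An estimator of $H$ that is consistent for all parameters satisfying (C1) and (C2) exists if and only if*
$$s\ge3,\qquad\text{or}\qquad s=2\ \text{ and }\ \min_m\rho_m<1/2.\tag{5.1}$$
*Under (5.1), the minimizer of (4.4) is consistent for $\Sigma$ and $\mathcal A$, and hence for $H$. Otherwise, not even $H/\|H\|_{\mathrm F}$ has such an estimator.*

For matrices with $\rho_1=\rho_2$, condition (5.1) is the same as $\tau>1$. The corrected MLE then succeeds whenever any method does. With three or more reduced modes, the model remains learnable when $\tau\le1$, although maximum likelihood fails.

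## 6. Numerical Examples

Table 1 evaluates our results at the dimensions and ranks used by Li et al. (2024). Its entries follow from Theorem 2 and Proposition 1, and involve no simulation.

| Setting | Dimensions | Ranks | Almost sure behavior when $n=K$ |
|---|---|---|---|
| M1 | $64\times64$ | $(2,2)$ | Bounded iff $K\ge5$; unique MLE if $K\ge6$ |
| M2, M3 | $30\times30\times30$ | $(3,3,3)$, $(2,3,4)$ | Unique MLE for all $K\ge2$ |
| M4 | $50\times50\times50$ | $(5,5,5)$ | Unique MLE for all $K\ge2$ |
| Gene Time Course | $7\times76$ | $(1,1)$ | Unique MLE iff $K\ge15$ |

Table 1: Numbers of unreplicated classes needed for maximum likelihood.

The inflation can be much larger than a count of degrees of freedom suggests. For matrices with $\gamma=1$,
$$q=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)},\qquad\beta=\frac1{1-\rho_1-\rho_2}=\frac1{\tau-1},$$
so $\beta$ diverges at the transition. For $M=3$, $\gamma=1$ and $\rho_m=1/2$, the cores occupy one eighth of the coordinates, which suggests a factor of $8/7$. In fact $q=\sqrt5-2$ and $\beta=2(\sqrt5-1)\approx2.47$.

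## 7. Discussion

We have shown that the two reductions in the TLC model can together replace replication. We have also identified the ranks for which they do so, both for maximum likelihood and for arbitrary methods.

Several questions remain open. The constant $M^{2M-3}$ is not optimized. For matrices whose dimensions are not coprime, our exact threshold concerns boundedness, and for existence we give only sufficient conditions. Theorems 3 and 4 keep the dimensions fixed. Finally, our results concern global optimizers, and we do not show that an alternating algorithm finds them.

## Supplementary Materials

### S1. Three Lemmas

A *weight* is a function $w(\mathbf i)=\sum_m\alpha_{m,i_m}$ of the tensor index $\mathbf i$, where $\sum_i\alpha_{m,i}=0$ for each $m$. The diagonal matrix $e^{w}$ belongs to $\mathbb S$. Invertible changes of basis in the individual modes preserve $\mathcal L$ and multiply $\inf F$ by a positive constant. We call $F$ *coercive* if $\inf F>0$ and its sublevel sets are compact.

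The first lemma uses the standard destabilizing construction of invariant theory; see Améndola et al. (2021).

**Lemma S1.** *Suppose that, in some bases and for some $L\in\mathcal L$, every member of $Y-L$ vanishes on $\{\mathbf i:i_m\le u_m\text{ for all }m\}$. If $\tau'=\sum_m(1-u_m/p_m)<1$, then $\inf F=0$.*

*Proof.* Take $\alpha_{m,i}=1(i\le u_m)-u_m/p_m$. Then
$$w(\mathbf i)=\tau'-\#\{m:i_m>u_m\}.\tag{S.1}$$
Hence $F(e^{tw})\le e^{t(\tau'-1)}\|Y-L\|^2\to0$ as $t\to\infty$. ∎

Next, suppose that $\kappa(\mathbf v)<d$. Consider the tuples $(\mathcal U,Y_1,\dots,Y_d)$ in which $\mathcal U$ is a product subspace of size $\mathbf v$ orthogonal to each $Y_i$. They form a manifold of dimension
$$\sum_mv_m(p_m-v_m)+d\Big(P-\prod_mv_m\Big)<dP.$$
Its projection onto $(Y_1,\dots,Y_d)$ is therefore a null set. By compactness, almost surely there is a $c(Y)>0$ such that
$$\sum_{i\le d}\|\Pi_{\mathcal U}Y_i\|^2\ge c(Y)\quad\text{for all product subspaces }\mathcal U\text{ whose size satisfies }\kappa(\mathbf v)<d.\tag{S.2}$$

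Call a tensor index $\mathbf u$ *safe* if some mode $j$ has $u_j>r_j$ and $\kappa(\mathbf u-r_j\mathbf e_j)<d$. Here $\mathbf e_j$ is the $j$th unit vector.

**Lemma S2.** *Let $\mathbf y$ be a random vector with Uniform$(0,1)$ marginals and values in a compact set $\mathcal Y\subset[0,1]^M$.*

*(i) If $(\lceil p_my_m\rceil)_m$ is safe with probability one, then $\inf F>0$ almost surely.*

*(ii) Suppose that $\mathbf u$ is safe whenever there is a $\mathbf y\in\mathcal Y$ with $u_m\ge p_my_m$ for all $m$. Then $F$ is almost surely coercive.*

*Proof.* Assume (S.2) and fix $\Omega\in\mathbb S$. Let $\alpha_{m,1}\ge\cdots\ge\alpha_{m,p_m}$ be the logarithms of the eigenvalues of $\Omega_m$, and let $w$ be the resulting weight. We claim that
$$F(\Omega)\ge c(Y)e^{w(\mathbf u)}\quad\text{for every safe }\mathbf u.\tag{S.3}$$

Let $L\in\mathcal L$ have its members in $\bigotimes_m\mathcal A'_m$, and let $j$ be a mode that makes $\mathbf u$ safe. Let $\mathcal E_m$ be spanned by the leading $u_m$ eigenvectors of $\Omega_m$. Put $\mathcal U_m=\mathcal E_m$ for $m\ne j$, and choose $\mathcal U_j\subset\mathcal E_j\cap(\mathcal A_j')^\perp$ of dimension $u_j-r_j$. Then $\Omega\succeq e^{w(\mathbf u)}\Pi_{\mathcal U}$ and $\Pi_{\mathcal U}L_i=0$ for all $i$. Thus (S.2) gives (S.3).

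In (i), each $u_m=\lceil p_my_m\rceil$ is uniform on $\{1,\dots,p_m\}$, so $Ew(\mathbf u)=0$. Averaging the logarithm of (S.3) gives $F(\Omega)\ge c(Y)$.

In (ii), put $u_m=\lceil(1-\epsilon)p_my_m\rceil$. For some $\epsilon\in(0,1)$, this index is safe with probability one. Otherwise, a single unsafe index would occur along a sequence $\epsilon\to0$, and compactness of $\mathcal Y$ would contradict the hypothesis. For $1\le i<p_m$,
$$\Pr(u_m\le i)-\frac i{p_m}=\min\Big\{1,\frac i{(1-\epsilon)p_m}\Big\}-\frac i{p_m}\ge\frac\epsilon{p_m}.$$
Summation by parts gives
$$E\alpha_{m,u_m}=\sum_{i<p_m}(\alpha_{m,i}-\alpha_{m,i+1})\Big\{\Pr(u_m\le i)-\frac i{p_m}\Big\}\ge\frac\epsilon{p_m}(\alpha_{m,1}-\alpha_{m,p_m}).$$
Therefore $F(\Omega)\ge c(Y)\prod_m\{\lambda_{\max}(\Omega_m)/\lambda_{\min}(\Omega_m)\}^{\epsilon/p_m}$, and $F$ is coercive. ∎

The next proof combines two known ideas. One is to obtain generic uniqueness by differentiating with respect to the data (compare Cox, 2020). The other is the monotonicity argument of Kempf and Ness (1979).

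**Lemma S3.** *Outside a null set of $Y$, coercivity of $F$ implies that the MLE exists and is unique.*

*Proof.* Existence is immediate. The function $\phi(Y)=\inf_{\Omega,L}\|Y-L\|^2_\Omega$ is semialgebraic, so it is differentiable outside a null set.

Fix a point $Y$ of differentiability and a minimizer $(\Omega,L)$. The function $\|\cdot-L\|_\Omega^2$ dominates $\phi$ and agrees with it at $Y$. Hence $\nabla\phi(Y)=2\Omega(Y-L)$. Any second minimizer $(\Omega',L')$ therefore satisfies
$$\Omega(Y-L)=\Omega'(Y-L')=:R.$$

Choose bases in which $\Omega=I$ and $\Omega'=e^w$ for a weight $w$. Then $Y-L=R$ and $Y-L'=e^{-w}R$. Along the curve $e^{tw}$, the first residual has minimal norm at $t=0$, and the second at $t=1$. Summing over all entries of $R$, the two first-order conditions are
$$\sum wR^2=0,\qquad\sum we^{-w}R^2=0.$$
Since $w(1-e^{-w})>0$ for $w\ne0$, the tuple $R$ is supported on $\{w=0\}$. Thus $L=L'$, and $F(e^{tw})\le\|R\|^2$ for all $t$. Coercivity forces $w\equiv0$. ∎

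### S2. Proof of Theorem 1

**Part (a).** Let $L$ agree with $Y$ on $\{\mathbf i:i_m\le r_m\text{ for all }m\}$ and vanish elsewhere. Since $n=K$, we have $L\in\mathcal L$. Apply Lemma S1 with $\mathbf u=\mathbf r$.

**A coupling for $\tau\ge1$.** Put $\delta_m=(1-\rho_m)/\tau$, and label the modes so that $\delta_1\ge\cdots\ge\delta_M$. Then
$$\sum_m\delta_m=1,\qquad\delta_1\ge1/M,\qquad1-\delta_1\le(M-1)\delta_2.$$
Draw $J$ with $\Pr(J=j)=\delta_j$. Independently draw $U\sim\text{Uniform}(0,1)$, and let $T_m$ be the fractional part of $U+m/M$. The vector $T$ lies in the compact set $\mathcal T$ of points of $[0,1]^M$ with at most one coordinate below $1/M$. Define
$$y_J=1-\delta_J+\delta_JT_J,\qquad y_m=\sum_{h<J,\ h\ne m}\delta_h+\delta_JT_m\quad(m\ne J).\tag{S.4}$$
Given $J=j$, the variable $y_m$ is uniform on an interval of length $\delta_j$. For each $m$ these intervals tile $[0,1]$, so $y_m$ is uniform. Let $\mathcal Y$ be the compact set of all points (S.4) with $\delta_J>0$ and $T\in\mathcal T$.

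Take such a point, and an index $\mathbf u$ with $u_m\ge p_my_m$ for all $m$ and $u_J>r_J$. We show that $\mathbf v=\mathbf u-r_J\mathbf e_J$ satisfies
$$\kappa(\mathbf v)\le M^{2M-3}\Lambda.\tag{S.5}$$
Put $z_m=v_m/p_m$. Then $z_m\ge y_m$ for $m\ne J$, and $z_J\ge\delta_JT_J$. Also $z_m\ge1/p_m$ for all $m$. We have $\kappa(\mathbf v)=\sum_l\kappa_l$, where, for any choice of $m\neq l$,
$$\kappa_l=\frac{p_l^2(1-z_l)}{P\prod_{i\ne l}z_i}\le\frac{\Lambda(1-z_l)}{\prod_{i\ne l,m}z_i}.\tag{S.6}$$

Suppose that $J=1$. Then $z_i\ge\delta_1T_i\ge M^{-2}$ for all but at most one $i$. Choose $m$ so that the exceptional index, if there is one, lies in $\{l,m\}$. This gives $\kappa_l\le M^{2M-4}\Lambda$.

Suppose that $J\ge2$. For $i\notin\{1,J\}$, we have $z_i\ge\delta_1\ge1/M$ and $1-z_i\le(M-1)\delta_2$. Moreover, $\max(z_1,z_J)\ge\delta_2/M$. This follows from $T\in\mathcal T$ when $J=2$, and from $z_1\ge\delta_2$ when $J>2$. There are two cases in (S.6).

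- If $l\in\{1,J\}$, let $m$ be the other member. Then $\kappa_l\le M^{M-2}\Lambda$.
- If $l\notin\{1,J\}$, then $M\ge3$. Let $m\in\{1,J\}$ have the smaller value of $z$. Then $\kappa_l\le(M-1)M^{M-2}\Lambda$.

In every case $\kappa_l\le M^{2M-4}\Lambda$, which proves (S.5).

**Part (c).** If $\tau>1$, then $y_J\ge1-\delta_J>\rho_J$ throughout $\mathcal Y$. The condition $u_J>r_J$ is therefore automatic. Apply (S.5), Lemma S2(ii) and Lemma S3. None of these requires $n=K$.

**Part (b).** If $\tau=1$, then $y_J>\rho_J$ with probability one. Boundedness follows from (S.5) and Lemma S2(i).

Suppose that a minimizer $(\Omega,L)$ exists. Choose bases in which $\Omega=I$ and the fitted factor spaces are spanned by the first $r_m$ coordinates. By least squares, $Y-L$ vanishes on $\{\mathbf i:i_m\le r_m\text{ for all }m\}$. Off this set, $Y-L=Y$.

Take the weight (S.1) with $\mathbf u=\mathbf r$ and $\tau'=1$. It is nonpositive off that set, and negative where at least two indices exceed their ranks. By minimality, $Y$ vanishes at all entries of the latter kind.

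Since $\tau=1$ and every $\rho_m>0$, there are two reduced modes $j$ and $l$. All $Y_i$ are therefore orthogonal to a product subspace with $v_j=v_l=1$ and $v_m=p_m$ otherwise. For this size,
$$\kappa(\mathbf v)=(p_j+p_l-2)p_jp_l/P<2\Lambda<d.$$
By (S.2), this event has probability zero.

**Part (d).** Now label the modes so that $p_1\ge\cdots\ge p_M$. Take $r_1=dp_3\cdots p_M<p_1/2$, $r_2=1$, and $r_m=p_m$ for $m\ge3$. Then $\tau>1$.

Let $L$ agree with $Y$ on the slice $i_2=1$ and vanish elsewhere. It has at most $r_1$ nonzero mode-1 fibers in total, so $L\in\mathcal L$. Apply Lemma S1 with $\mathbf u=(p_1,1,p_3,\dots,p_M)$. ∎

### S3. Proofs of Theorem 2 and Proposition 1

For Theorem 2, assume by symmetry that $t=p_1/p_2\ge1$, and put $c=\lceil t\rceil$. Note that $a_b$ is the least integer $a$ with $(a+r_1)/p_1+b/p_2>1$, and similarly for $b_a$.

**Sufficiency in (a).** Let $d>\kappa^*$. Since
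$$\kappa(a_1,1)=r_1+c-1+(p_2-1)/a_1,$$
we have $d\ge r_1+c$. If $c=1$, then $a_1=p_2-r_1\le p_2-1$, so that $d>r_1+c$.

We first show that, for $2\le a\le p_1$ and $1\le b\le p_2$,
$$(a+r_1)/p_1+b/p_2>1\quad\Longrightarrow\quad\kappa(a,b)<d.\tag{S.7}$$
If $a\ge a_1$, this follows from monotonicity. Otherwise $b\ge2$, and $u=a+r_1$ satisfies $3\le u\le p_1$. Put $x=p_1-u$ and $y=p_2-b$. The hypothesis gives $x<tb$ and $y<u/t$. Hence $x\le cb-1$, $y\le u-1$ and $xy<ub$. It follows that
$$\kappa(a,b)=\frac{x+r_1}b+\frac ya\le c+1+(r_1-1)\Big(\frac1a+\frac1b\Big)\le c+r_1.$$
This proves (S.7) when $c=1$. When $c\ge2$, equality would require
$$xy=(cb-1)(u-1)\ge(3b/2)(2u/3)=ub,$$
which is impossible. So (S.7) holds in this case too.

We now show that every $\mathbf u$ with $u_1/p_1+u_2/p_2>1$ is safe. If $u_2\le r_2$, then $u_1-r_1\ge a_{u_2}$, and monotonicity applies. The case $u_1\le r_1$ is symmetric. When $u_1>r_1$ and $u_2>r_2$, there are three cases.

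- If $u_1\ge r_1+2$, apply (S.7) to $(u_1-r_1,u_2)$.
- If $u_1=r_1+1$ and $u_2\ge p_2-r_2=b_1$, then $\kappa(1,u_2)\le\kappa(1,b_1)<d$.
- Otherwise $u_1=r_1+1$ and $r_2+1\le p_2-u_2<(r_1+1)/t$. This gives $\rho_1\ge\rho_2$, so (S.7) applies to $(u_1,u_2-r_2)$.

Lemma S2(i) with $\mathbf y=(U,1-U)$ now proves boundedness.

**Necessity in (a).** Suppose that all $Y_i$ are orthogonal to a product subspace of size $(a_b,b)$, where $b\le r_2$. Choose bases that place this zero block in rows $r_1+1,\dots,r_1+a_b$ and columns $1,\dots,b$. Subtracting the upper-left $r_1\times r_2$ corners leaves a zero block of size $(r_1+a_b)\times b$. By Lemma S1, the likelihood is unbounded. The same holds for the sizes $(a,b_a)$. It remains to produce one of these blocks with positive probability when $d\le\kappa^*$.

If $dp_1p_2<p_1^2+p_2^2$, then $d<t+1$, so $d\le c\le p_1-a_1$. The first columns of $Y_1,\dots,Y_d$ then have an orthogonal complement of dimension at least $a_1$. A zero block of size $(a_1,1)$ therefore always exists.

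Otherwise, take one of the listed pairs $(a,b)$ with $d\le\kappa(a,b)$. We use Proposition 3.4 of Reineke (2022) in the following form.

> If $p_1^2+p_2^2\le dp_1p_2$ and $dab\le a(p_1-a)+b(p_2-b)$, then any $d$ complex $p_1\times p_2$ matrices map some $b$-dimensional subspace of $\mathbb C^{p_2}$ into a common $(p_1-a)$-dimensional subspace of $\mathbb C^{p_1}$.

Consider the polynomial map $(g,h,W_1,\dots,W_d)\mapsto(gW_ih^{\mathrm T})_{i\le d}$, where $g,h$ are invertible and the $W_i$ vanish on a fixed $a\times b$ block. By the quoted result, it is onto over $\mathbb C$. By Sard's theorem, its Jacobian has a minor of order $dP$ that is not identically zero.

This minor is a polynomial with real coefficients, so it is nonzero at some real point with $g,h$ invertible. The real image of the map therefore contains an open set, which has positive probability.

**Part (b).** Necessity follows from (a). For coprime dimensions, $u_1/p_1+u_2/p_2=1$ has no solution in positive integers. Hence every index with $u_1/p_1+u_2/p_2\ge1$ is safe when $d>\kappa^*$. Apply Lemma S2(ii) with $\mathbf y=(U,1-U)$, and then Lemma S3.

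**Part (c).** Here $a_b+b=p-r_1+1$ and $\kappa(a_b,b)=2+(r_1-1)(1/a_b+1/b)$. The maximum is attained at $b=1$ and equals $r_1+(p-1)/(p-r_1)$. By symmetry, $\kappa^*=r+(p-1)/(p-r)$, which gives both forms of the condition.

Now let $2r<p-1$ and $d\ge r+3$. If $u_1+u_2\ge p$, the larger coordinate exceeds $r$. Subtracting its rank gives a size $(a,b)$ with $a+b\ge p-r$. Thus
$$\kappa(a,b)\le2+\frac ra+\frac rb\le2+r+\frac r{p-r-1}<d.$$
Lemmas S2(ii) and S3 apply again. ∎

**Proof of Proposition 1.** Choose a mode $m$ uniformly at random, and independently draw $\xi\sim\text{Uniform}(0,1/3)$. Set $y_m=\xi$ and set the other two coordinates equal to $1-2\xi$. All marginals are uniform.

Let $u_i\ge py_i$ for all $i$, for some such point with $\xi\in[0,1/3]$. Choose $j\ne m$ with $r_j\le p/10$, and let $l$ be the remaining mode. Then $u_j>r_j$. For $\mathbf v=\mathbf u-r_j\mathbf e_j$ and $\mathbf z=\mathbf v/p$,
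$$z_m\ge\max(\xi,1/p),\qquad z_l\ge1-2\xi\ge\tfrac13,\qquad z_j\ge0.9-2\xi\ge\tfrac7{30}.$$
Since $\xi(1-2\xi)$ is concave, $z_mz_l\ge\min\{p^{-1}(1-2/p),1/9\}\ge14/(15p)$. Therefore
$$p\,\kappa(\mathbf v)=\frac{1-z_m}{z_lz_j}+\frac{1-z_l}{z_mz_j}+\frac{1-z_j}{z_mz_l}\le\frac{60}7+\frac{60}7+\Big(6+\frac{3p}{28}\Big)<p$$
for $p\ge30$. Thus $\kappa(\mathbf v)<1\le d$, and Lemmas S2(ii) and S3 apply. ∎

### S4. Proof of Theorem 3

By equivariance, we may take every $\Sigma_m=I$. Let $S_W=n^{-1}\sum_{i>d}Y_iY_i^{\mathrm T}$. Computing means and variances under (C1) gives
$$S_B=\Gamma_K+\frac dn\Sigma+O_P(n^{-1/2}),\qquad S_W=\frac{n-K}n\Sigma+O_P(n^{-1/2}).\tag{S.8}$$
For a candidate pair $(\Omega,\mathcal A')$, let $\Pi_m$ be the orthogonal projector onto $\Omega_m^{1/2}\mathcal A'_m$, and put
$$Q=\Omega-\bigotimes_m\Omega_m^{1/2}\Pi_m\Omega_m^{1/2}.$$
Then $Q\succeq0$, and its kernel is $\mathcal A'$. The MLE minimizes $F_n=\mathrm{tr}(\Omega S_W)+\mathrm{tr}(QS_B)$, and $\min_{\mathcal A'}F_n=F/n$. The pointwise limit of $F_n$ is
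$$F_\infty=G+\mathrm{tr}(Q\Gamma),\qquad G=\Big(1-\gamma\prod_mx_m\Big)\prod_m\mathrm{tr}\,\Omega_m,$$
where $x_m=\mathrm{tr}(\Pi_m\Omega_m)/\mathrm{tr}\,\Omega_m$.

**Step 1: minimizing $G$.** For an unreduced mode, $x_m=1$ and $\mathrm{tr}\,\Omega_m\ge p_m$, with equality only at $\Omega_m=I$. For a reduced mode, $0<x_m<1$. Apply Hadamard's inequality in an orthonormal basis adapted to $\Pi_m$, and then the arithmetic–geometric mean inequality within each block. This gives
$$\mathrm{tr}\,\Omega_m\ge p_m\Big(\frac{\rho_m}{x_m}\Big)^{\rho_m}\Big(\frac{1-\rho_m}{1-x_m}\Big)^{1-\rho_m}.$$
Equality holds exactly when
$$\Omega_m\propto\frac{x_m}{\rho_m}\Pi_m+\frac{1-x_m}{1-\rho_m}(I-\Pi_m).$$
In that case $\Pi_m=\Pi_{\mathcal A'_m}$. For every $\mathcal A'_m$ and every $x_m\in(0,1)$, equality can be attained.

On the $s$ reduced modes, put $\theta_m=\log\{x_m/(1-x_m)\}$. The preceding bounds give $G\ge Cg(\theta)$, where $C>0$ depends only on the dimensions and ranks, and
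$$g(\theta)=\sum_{\mathbf b\in\{0,1\}^s}c_{\mathbf b}\exp\langle\mathbf b-\boldsymbol\rho,\theta\rangle.$$
Here $c_{\mathbf b}=1$, except that $c_{(1,\dots,1)}=1-\gamma$.

Either $\gamma<1$, or $\tau>1$ and hence $s\ge2$. In both cases, the vectors $\mathbf b$ with $c_{\mathbf b}>0$ affinely span $\mathbb R^s$. Thus $\log g$ is strictly convex. Its partial derivatives are
$$\frac{\partial\log g}{\partial\theta_m}=\frac{x_m-\gamma\prod_lx_l}{1-\gamma\prod_lx_l}-\rho_m.$$
By (4.2), they vanish at $x_m=\rho_m+(1-\rho_m)q$. Hence $g$ has a unique minimizer and compact sublevel sets.

It follows that, for each $\mathcal A'$, the unique minimizer of $G$ is given by
$$\Omega_m\propto(1-q)I+(q/\rho_m)\Pi_{\mathcal A'_m},$$
and that the minimum value does not depend on $\mathcal A'$.

On a sublevel set of $G$, the vector $\theta$ is bounded. So $1-\gamma\prod_mx_m$ is bounded away from zero, and every $\mathrm{tr}\,\Omega_m$ is bounded. Thus $G$ has compact sublevel sets in $(\Omega,\mathcal A')$.

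**Step 2: convergence.** By (C2), the nonnegative term $\mathrm{tr}(Q\Gamma)$ vanishes exactly when $\mathcal A'=\mathcal A$. Hence $F_\infty$ has compact sublevel sets and a unique minimizer $(\Omega^*,\mathcal A)$, where
$$\Omega_m^*\propto N_m=(1-q)I+(q/\rho_m)\Pi_{\mathcal A_m}.$$
Its minimum is $(1-q)\,\mathrm{tr}\,\Omega^*$.

Fix $\epsilon\in(0,1)$. By (S.8), with probability tending to one,
$$S_B\succeq(1-\epsilon)(\gamma I+\Gamma),\qquad S_W\succeq(1-\epsilon)(1-\gamma)I.$$
On this event, $F_n\ge(1-\epsilon)F_\infty$ everywhere. So $F$ is coercive, and Lemma S3 gives existence and uniqueness. Moreover,
$$(1-\epsilon)F_\infty(\tilde\Omega,\tilde{\mathcal A})\le F_n(\tilde\Omega,\tilde{\mathcal A})\le F_n(\Omega^*,\mathcal A)=F_\infty(\Omega^*,\mathcal A)+o_P(1).$$
Since $\epsilon$ is arbitrary, $(\tilde\Omega,\tilde{\mathcal A})\to(\Omega^*,\mathcal A)$ and $\min F_n\to\min F_\infty$ in probability.

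**Step 3: the limits.** Since $\mathrm{tr}\,N_m=p_m$,
$$\tilde\Sigma^{-1}=\frac{P\,\tilde\Omega}{\min F_n}\to\frac1{1-q}\bigotimes_mN_m.$$
This is the stated limit in whitened coordinates. It acts on $\mathcal A$ as multiplication by $\beta$, so (3.2) gives $\tilde H\to\beta H$. Finally, $(1-q)N_m^{-1}+(q/\rho_m)N_m^{-1}\Pi_{\mathcal A_m}=I$, so (4.3) converges to $I$. ∎

### S5. Proof of Theorem 4

**Sufficiency.** Assume (5.1), and let two admissible triples satisfy $\Sigma+\Gamma=\Sigma'+\Gamma'$. Put $\Delta=\Sigma-\Sigma'=\Gamma'-\Gamma$. This matrix annihilates every vector orthogonal to both $\mathcal A$ and $\mathcal A'$. We show that $\Delta=0$.

Suppose that $s\ge3$. For distinct reduced modes $j,l$, choose nonzero $x\perp\mathcal A_j$ and $y\perp\mathcal A'_l$. Then $\Delta(x\otimes y\otimes\zeta)=0$ for every tensor $\zeta$ in the remaining modes. Hence $\Sigma_m\propto\Sigma'_m$ for all $m\ne j,l$. Every mode lies outside some pair of reduced modes, so $\Sigma'\propto\Sigma$. As $\Delta$ is singular, it is zero.

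Suppose instead that the reduced modes are $j$ and $l$, with $r_j<p_j/2$. Choose a nonzero $x\perp\mathcal A_j+\mathcal A'_j$. Then $\Delta(x\otimes\zeta)=0$ for all $\zeta$. After rescaling the factors, $\Sigma_m=\Sigma'_m$ for $m\ne j$, and
$$\Delta=(\Sigma_j-\Sigma'_j)\otimes\bigotimes_{m\ne j}\Sigma_m.$$
On tensors whose mode-$l$ fibers are orthogonal to $\mathcal A_l$, the quadratic form of $\Delta$ equals that of $\Gamma'$. This gives $\Sigma_j\succeq\Sigma'_j$. Using $\mathcal A'_l$ gives the reverse inequality, so $\Delta=0$.

In both cases $\Gamma'=\Gamma$. If the first triple satisfies (C2), then also $\mathcal A'=\mathcal A$.

By (S.8), the value of (4.4) at $(\Sigma,\mathcal A,\Gamma_K)$ is $K^{-1/4}\{\mathrm{tr}(\Sigma^{-1})+o_P(1)\}$. A minimizer therefore satisfies
$$\mathrm{tr}(\Sigma'^{-1})\le\mathrm{tr}(\Sigma^{-1})+o_P(1),\qquad\Sigma'+\Gamma'=\Sigma+\Gamma+o_P(1).$$
With probability tending to one, it lies in a fixed compact set of admissible triples. The uniqueness just proved then gives consistency.

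**Necessity.** It suffices to find two admissible triples that satisfy (C2), share the sum $\Sigma+\Gamma$, and have nonproportional metrics. To see this, draw the $\mu_k$ independently from $\mathrm N(0,\Gamma)$. Condition (C1) then holds almost surely, and the observations are independent $\mathrm N(0,\Sigma+\Gamma)$ under either triple. By dominated convergence, a consistent estimator of $H/\|H\|_{\mathrm F}$ would have two different limits under this one law.

If $s\le1$, label the modes so that all except possibly the first are unreduced. Let $N$ be any $p_1\times p_1$ matrix of rank $r_1$ with $0\preceq N\prec I$. Writing the first mode first, take
$$\Sigma=(I-N)\otimes I,\qquad\Gamma=N\otimes I,\qquad\mathcal A=\mathrm{range}(\Gamma).$$
The sum $\Sigma+\Gamma$ is always $I$. The metrics $H=\{(I-N)^{-1}\Pi_{\mathrm{range}(N)}\}\otimes I$ are not all proportional.

In the remaining case, label the two reduced modes 1 and 2. Both have $r_m\ge p_m/2$. For $m=1,2$, let $\alpha_{m,i}$ equal $1$ on the first $p_m-r_m$ indices, $-1$ on the last $p_m-r_m$ indices, and $0$ in between. Put $w(\mathbf i)=\alpha_{1,i_1}+\alpha_{2,i_2}$, and take the diagonal matrices
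$$\Sigma=I,\qquad\Gamma=(e^w-I)_+,\qquad\Sigma'=e^w,\qquad\Gamma'=(I-e^w)_+.$$
Then $\Sigma+\Gamma=\Sigma'+\Gamma'$.

The smallest product subspace containing the range of $\Gamma$ has $\mathcal A_m$ spanned by the coordinates with $\alpha_{m,i}\ge0$, for $m=1,2$. For $\Gamma'$, it has $\mathcal A'_m$ spanned by those with $\alpha_{m,i}\le0$. Both subspaces have size $\mathbf r$, so both triples satisfy (C2). The metrics $H$ and $H'$ have the different ranges $\mathcal A$ and $\mathcal A'$. ∎
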